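\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ESA}{\textsf{Q-EarlySettled-Advantage}}
\newcommand{\ESL}{\textsf{Q-EarlySettled-LowCost}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\QU}{Q^{\mathsf{UCB}}}
\newcommand{\QR}{Q^{\mathsf{R}}}

\title{The Horizon Barrier to Regret-Optimal Q-Learning\\ with Reference-Advantage Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, Q-learning with reference-advantage decomposition attains the minimax regret $\widetilde O(\sqrt{H^2SAT})$ using $O(SAH)$ memory. The guarantee of Li, Shi, Chen and Chi takes effect once the sample size $T$ exceeds $SAH^{10}$, whereas model-based learning needs no such burn-in. They asked whether a finer analysis could lower the power of $H$.

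We show that it cannot. The worst-case regret of their algorithm is
$\widetilde\Theta(\min\{T,\sqrt{H^4SAT},H^6SA+\sqrt{H^2SAT}\})$,
under mild conditions that concern only small $T$. The lower bound holds on a deterministic MDP, and it persists under every monotone reference rule of the same accuracy. We then allow arbitrary averaging weights, arbitrary bonuses above the range term of Bernstein's inequality, and $m$ references. For fixed $m$, regret can still be linear until $T\asymp SAH^{2+1/(m+1)}$, and this exponent is sharp over deterministic MDPs. Removing the burn-in by this method therefore takes $\Omega(\log H/\log\log H)$ references.
\end{abstract}

\section{Introduction}

A model-free learner saves memory by discarding its samples. It evaluates each observed transition at the value estimates it holds at that moment, adds the result to a few running averages, and moves on. When the estimates later improve, the averages are left with outdated terms that cannot be recomputed.

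Variance reduction limits this damage by splitting the value estimate into a slowly changing reference and a small remainder. In the long run the split is as effective as storing the model. However, the reference must itself be learned, and the samples collected in the meantime become outdated too. This paper determines how long that transient lasts.

\subsection{A shorter burn-in through finer analysis? A horizon barrier}

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$, and let $T$ be the number of samples. The \emph{burn-in cost} of an algorithm is the sample size beyond which its regret is minimax-optimal up to logarithmic factors.

\paragraph{The statistical limit.}
Every algorithm has worst-case regret $\Omega(\sqrt{H^2SAT})$ once $T\ge SAH^2$ \citep{jin18,domingues21}. With i.i.d.\ initial states, a model-based algorithm attains $\widetilde O(\min\{T,\sqrt{H^2SAT}\})$ at every sample size \citep{zhang24}. The benchmark for burn-in is thus $SAH^2$, the point at which sublinear regret first becomes possible.

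\paragraph{Model-free RL.}
Optimistic Q-learning with a Hoeffding bonus has regret $\widetilde O(\sqrt{H^4SAT})$ \citep{jin18}. Reference-advantage decomposition reaches the minimax rate, with a guarantee that starts at $T\ge S^6A^4H^{28}$ \citep{zhang20}. The algorithm \ESA{} of \citet{li21} freezes the reference as soon as a lower confidence bound certifies it, and achieves
\begin{equation}\label{eq:source}
\Reg(T)\le\widetilde O\big(\sqrt{H^2SAT}+H^6SA\big).
\end{equation}
This is optimal for $T\ge SAH^{10}$. Its low-switching successor \ESL{} \citep{zhang25} has additive term $\widetilde O(H^6SA/\beta)$ when the reference is frozen at accuracy $\beta$. We know of no smaller published burn-in cost for model-free online learning, and a recent survey still lists the burn-in as a shortcoming of these methods \citep[Section 5.5]{survey26}. We also know of no earlier lower bound on it beyond $SAH^2$.

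\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Algorithms & Burn-in is at least & Attained by\\
\midrule
Unrestricted & $SAH^2$ (benchmark) & \citet{zhang24}\\
$m$ references, any weights & $SAH^{2+2/(m+1)}$ (Theorem~\ref{thm:order}) & open\\
One $O(1)$-accurate reference, any weights & $SAH^{4}$ (Theorem~\ref{thm:order}) & open\\
\ESL{} (balanced ties) & $SAH^{10}$ (Theorem~\ref{thm:main}) & \citet{zhang25}\\
\ESA{}, any $O(1)$-accurate rule & $SAH^{10}$ (Theorem~\ref{thm:main}) & \citet{li21}\\
\bottomrule
\end{tabular}
\caption{Burn-in costs up to logarithmic factors, with $m$ fixed. The classes are defined in Section~\ref{sec:alg}. The second and third rows take $S\ge H^2$.}
\label{tab}
\end{table}

\subsection{A glimpse of our contributions}

\citet[Section 5]{li21} leave the horizon dependence of the burn-in cost open and point to sharper analysis as a remedy. This raises the following question.
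\begin{quote}
\emph{How much of the gap between $SAH^2$ and $SAH^{10}$ is due to the analysis, how much to the rule that settles the reference, and how much to the decomposition itself?}
\end{quote}
We find that the analysis and the settling rule lose only logarithmic factors, while the decomposition loses a power of $H$ however it is tuned. Table~\ref{tab} summarizes the consequences.

\begin{informal}[informal]
The burn-in cost of \ESA{} is $\widetilde\Theta(SAH^{10})$, and no reference rule of constant accuracy lowers it. Any variant with $m$ references and Bernstein-type bonuses has burn-in cost $\widetilde\Omega(SAH^{2+2/(m+1)})$.
\end{informal}

The first statement comes from a feedback effect. Outdated samples bias an estimate upward, and many further samples are needed to dilute the bias. The biases of the $H$ steps add up, so these further samples are collected while the value estimates are still far too large. They become outdated in turn. Each cycle multiplies the total bias by a factor of order $H$, until the variance-reduced estimate is no better than plain Q-learning.

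The second statement comes from a constraint on consecutive references. If a reference is within $x$ of the current estimate, it can be averaged only over a period in which that estimate falls by $O(x)$. This limits the number of usable samples, and hence how far away the next reference can be.

\subsection{Related works}

\paragraph{Lower bounds for Q-learning.}
The slowness of the step size $1/n$ is classical \citep{szepesvari97,evendar03}, and it motivated the rescaled step size of \citet{jin18}. The bias caused by outdated references is the term that \citet[Lemma 4]{li21} bound from above. Our contribution is to show that this bias occurs, for a constant fraction of all state-action-step triples, and turns into regret. \citet{li24} give a tight algorithm-specific lower bound for plain Q-learning with a simulator. \citet{simchowitz19} and \citet{dann21} give gap-dependent lower bounds for classes of optimistic algorithms.

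\paragraph{Several references.}
For discounted MDPs with a simulator, \citet{jin24} shorten the burn-in of variance-reduced value iteration. \citet{chen26} remove it with a telescoping sum over $O(\log H)$ dyadic snapshots, each term carrying a Bernstein bonus. Our class of estimates has the same telescoping form. Our theorem concerns the online episodic setting, where it shows that such a construction cannot use substantially fewer snapshots.

\section{Problem formulation}

\paragraph{Finite-horizon MDPs.}
An MDP has transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]=\{1,\dots,H\}$. It is \emph{stationary} if these do not depend on $h$, and \emph{deterministic} if every transition is. We write $V_h^\pi$ for the value function of a policy $\pi$, and $V_h^\star,Q_h^\star$ for the optimal value and Q-functions. All value functions vanish at step $H+1$.

\paragraph{Regret.}
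The learner plays $K$ episodes, so that $T=KH$. As in \citet{li21}, the initial states $s_1^k$ may be arbitrary. Our examples simply cycle through a fixed list. With $\pi^k$ the policy in episode $k$,
\[
\Reg(T)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\paragraph{Notation.}
A superscript $k$ marks a quantity at the start of episode $k$, and $x_+=\max\{x,0\}$. Let $\delta\in(0,1)$ be the algorithm's confidence parameter and $c_{\rm b}\ge1$ its bonus constant. Set
\[
\iota=\log\frac{SAT}{\delta},\qquad \kappa=c_{\rm b}\sqrt{H^3\iota},\qquad \lambda=H^2\iota .
\]
Our hypotheses always imply $\iota\ge4$. Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $c_{\rm b}$.

\section{Algorithms and lower bounds}\label{sec:alg}

\subsection{Review: Q-learning with an early-settled reference}

\paragraph{The two estimates.}
Let $\eta_n=\frac{H+1}{H+n}$ and $\eta_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j)$. Suppose $(s,a,h)$ has been visited in episodes $k_1<\dots<k_n$, with next states $s_1',\dots,s_n'$. Let $v_i=V_{h+1}^{k_i}(s_i')$ be the value estimate and $R_i=V_{h+1}^{\mathsf R,k_i}(s_i')$ the reference read at the $i$-th visit. Unrolled, the updates of \ESA{} are
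\begin{align}
\QU&=r_h(s,a)+\sum_{i=1}^n\eta_i^n\Big(v_i+\frac{\kappa}{\sqrt i}\Big),\label{eq:ucb}\\
\QR&=r_h(s,a)+\sum_{i=1}^n\eta_i^n\Big(v_i-R_i+\frac1i\sum_{j=1}^iR_j\Big)+b_n .\label{eq:ref}
\end{align}
The accumulated bonus $b_n$ is a nonnegative variance term plus $c_{\rm b}\lambda\sum_i\eta_i^ni^{-3/4}$; see \citet[Algorithm 2 and Appendix C.1]{li21}. We use only that
\begin{equation}\label{eq:bonus}
b_n\ge\lambda/n^p .
\end{equation}
By Lemma~\ref{lem:eta} below, this holds with $p=3/4$, and hence also with $p=1$.

The table $Q_h(s,a)$ starts at $H$. After each visit it is replaced by the minimum of itself, \eqref{eq:ucb} and \eqref{eq:ref}. The algorithm sets $V_h(s)=\max_aQ_h(s,a)$ and acts greedily. Its tie-breaking is unspecified. We call ties \emph{balanced} if it picks a maximizer that has been taken least often at $(s,h)$.

\paragraph{The reference rule.}
The reference $V^{\mathsf R}_h(s)$ follows $V_h(s)$ up to and including the first time that $V_h(s)-V_h^{\mathsf{LCB}}(s)\le\beta$, and is then frozen.\footnote{The flag that records this event is kept for each $(s,h)$, as in the analysis of \citet{li21}.} Here $V^{\mathsf{LCB}}$ is a pessimistic Q-learning sequence started at $0$, and \citet{li21} take $\beta=1$. We allow far more general rules.

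\begin{definition}
A reference rule is \emph{$\beta$-accurate} if, on deterministic MDPs, $V_h^{\mathsf R,k}(s)$ is nonincreasing in $k$ and $|V_h^{\mathsf R,k}(s)-V_h^k(s)|\le\beta$ for all $(k,h,s)$.
\end{definition}

Such a rule may update as often as it likes and may know the MDP. The early-settled rule is $\beta$-accurate. Indeed, on a deterministic MDP backward induction gives $V^{\mathsf{LCB}}\le V^\star\le V$ surely, so after freezing $V\le V^{\mathsf R}\le V^\star+\beta\le V+\beta$.

\subsection{A general class: estimates with $m$ references}

We next free the weights and the bonuses as well.

\begin{definition}\label{def:order}
Fix $(s,a,h)$ and its $n$ visits. An \emph{estimate of order $m$} is specified by:
\begin{itemize}
\item functions $V_{h+1}^k=R_0^k\le R_1^k\le\dots\le R_{m+1}^k\equiv\overline V$ of the state, each nonincreasing in $k$, where $\overline V\in[H-h,H]$ is a constant;
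\item probability vectors $\alpha^0,\dots,\alpha^m$ on $[n]$, with higher levels using older samples: $\sum_{i\le j}\alpha_i^{l+1}\ge\sum_{i\le j}\alpha_i^l$ for all $j$ and $l<m$;
\item a bonus $b\ge\sum_{l=0}^m\|\alpha^l\|_\infty x_l$, where $x_l=\sum_i\alpha_i^l\,(R_{l+1}^{k_i}-R_l^{k_i})(s_i')$.
\end{itemize}
Its value is $r_h(s,a)+\overline V-\sum_{l=0}^mx_l+b$.

An \emph{algorithm of order $m$} initializes $Q_h(s,a)$ in $[H-h+1,H]$, sets $V_h=\max_aQ_h$ and acts greedily. After each visit it replaces $Q_h(s,a)$ by the minimum of itself and finitely many estimates of order $m$. All ingredients may depend on the data and may differ between estimates.
\end{definition}

The condition on $b$ is a weak form of the range term in Bernstein's inequality. To see why it is natural, take a variable that is $0$ with probability $1/n$ and $x$ otherwise. With constant probability $n$ samples all equal $x$, so a lower confidence bound based on them must give up $x/n$.

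Repeating a reference shows that lower orders are included in higher ones. The estimate \eqref{eq:ucb} has order $0$, since $H\min\{1,2H/n\}\le\kappa/\sqrt n$. With the early-settled rule, \eqref{eq:ref} has order $1$: take $\alpha_i^0=\eta_i^n$ and $\alpha_i^1=\sum_{j=i}^n\eta_j^n/j$, for which the required bonus is at most $4H^2/n$. The two estimates of \citet{zhang20} also have orders $0$ and $1$, with uniform weights on the last stage and on all samples.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds for all $S\ge1$, $A\ge2$, $H\ge C$ and $\beta\ge1$. Run the updates \eqref{eq:ucb}--\eqref{eq:ref} with any $\beta$-accurate reference rule, and assume one of the following:
\begin{itemize}
\item[(a)] ties are balanced, \eqref{eq:bonus} holds with $p=1$, $\beta\le H/C$, and $T\ge CAH^4\iota$;
\item[(b)] ties are arbitrary, \eqref{eq:bonus} holds with $p=3/4$, $\beta\le\sqrt H$, and $T\ge CSAH^5\iota$.
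\end{itemize}
Then there is a stationary deterministic MDP, not depending on the rule, on which surely
\begin{equation}\label{eq:main}
\Reg(T)\ge c\,\min\Big\{T,\ \sqrt{H^4SAT\iota},\ \frac{H^6SA\iota}{\beta}\Big\}.
\end{equation}
Case (a) also holds for \ESL.
\end{theorem}

\begin{corollary}\label{cor}
Let $H\ge C$, let $(S,A,H)$ be in the range of the minimax lower bound of \citet{domingues21}, and let $c_{\rm b}$ be large enough for \eqref{eq:source}. The worst-case expected regret of \ESA{} with $\delta=1/T$ is
\[
\widetilde\Theta\Big(\min\big\{T,\ \sqrt{H^4SAT},\ H^6SA+\sqrt{H^2SAT}\big\}\Big).
\]
This holds for $T\ge CSAH^5\iota$ under any tie-breaking, and for $T\ge CAH^4\iota$ under balanced ties.
\end{corollary}

We record three consequences.
\begin{itemize}
\item \emph{Four regimes.} Up to logarithms, the regret is linear until $T=SAH^4$. It exceeds the minimax rate by a factor of $H$ until $T=SAH^8$, stays at $H^6SA$ until $T=SAH^{10}$, and is optimal afterwards. In the worst case, variance reduction gains nothing over the Hoeffding bound before $SAH^8$.
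\item \emph{Optimality of early settlement.} No $O(1)$-accurate rule improves this curve by more than logarithmic factors, even if it knows $V^\star$.
\item \emph{Dependence on the accuracy.} The additive term $O(H^6SA\iota^2/\beta)$ of \citet{zhang25} is tight up to one factor of $\iota$ for all $1\le\beta\le H/C$.
\end{itemize}

Any improvement must therefore change the updates themselves. The next theorem limits what such changes can achieve.

\begin{theorem}\label{thm:order}
Let $S\ge3$, $A\ge2$, $H\ge12$ and $m\ge0$, and put $\Gamma=\big((H/2)^{1/(m+1)}-1\big)/(m+1)$. There are stationary deterministic MDPs on which every algorithm of order $m$ surely satisfies the following, for constants $c,C>0$.
\begin{itemize}
\item[(i)] $\sum_{k=1}^K\big(V_1^k-V_1^{\pi^k}\big)(s_1^k)\ge c\min\{T,\Gamma SAH^2\}$.
\item[(ii)] If \eqref{eq:ucb} is among its estimates after every visit, then
\[
\Reg(T)\ge c\min\{T,\Gamma SAH^2\}-C\iota\,(AH^4+SH^2).
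\]
\end{itemize}
If $m=1$ and every estimate has $R_1^k-R_0^k\le\beta\le H/8$, then both bounds hold with $\Gamma=\frac12\big(\frac{H}{2+2\beta}-1\big)$.
\end{theorem}

\begin{itemize}
\item \emph{A barrier for optimistic analyses.} The sum in (i) is the quantity through which \citet{jin18}, \citet{zhang20} and \citet{li21} bound the regret.
\item \emph{A barrier for the regret itself.} Take $S\ge H^2$ and $\Gamma\gg\iota$. Then (ii) gives regret $\Omega(\Gamma SAH^2)$ for $T\ge\Gamma SAH^2$. This exceeds the minimax rate until $T\asymp\Gamma^2SAH^2$, which gives the two middle entries of Table~\ref{tab}.
\item \emph{The number of references.} Take $S=H^2$, $A=2$, $\delta=1/T$ and $T\asymp\Gamma SAH^2$. Regret within logarithmic factors of the minimax rate forces $\Gamma\le(\log H)^{O(1)}$, that is, $m=\Omega(\log H/\log\log H)$.
\end{itemize}

No deterministic example can improve the exponent of $H$ in $\Gamma$.

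\begin{proposition}\label{prop}
For every $m\ge0$ and $\varepsilon\in(0,1)$, some algorithm of order $m$ has regret at most $\varepsilon T+O\big((m+1)(H/\varepsilon)^{1/(m+1)}SAH^2\log(2T)\big)$ on every deterministic MDP.
\end{proposition}

\section{Analysis}

This section states the key lemmas and derives both theorems from them. The lemmas are proved in the appendices.

\subsection{Preliminaries: the learning rates}

\begin{lemma}[{\citealp[Lemma 4.1]{jin18}; \citealp[Lemma 1]{li21}}]\label{lem:eta}
For $n\ge1$ and $q\in[1/2,1]$,
\[
\sum_{i=1}^n\eta_i^n=1,\qquad \frac1{n^q}\le\sum_{i=1}^n\frac{\eta_i^n}{i^q}\le\frac2{n^q},\qquad \max_{i\le n}\eta_i^n\le\frac{2H}n .
\]
Moreover, $\sum_{n\ge i}\eta_i^n\le1+1/H$ for every $i\ge1$.
\end{lemma}

\subsection{The hard instance and additional notation}

In the MDP $\mathcal M_w$, every state is absorbing. Action $1$ has reward $w\le1/2$ and all other actions have reward $0$. The regret is therefore $w$ times the number of steps at which an action other than $1$ is taken.

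We study one absorbing state at a time and omit it from the notation. Number the episodes that visit it by $t=1,2,\dots$, and let $Q_h^t(a)$ and $V_h^t$ be its estimates after $t-1$ of these episodes. Let $n_{h,a}(t)$ count how often $a$ has been taken at step $h$ by then, in episodes $t_1<t_2<\cdots$. Define
\[
G_{h,a}(t)=\sum_{i\le n_{h,a}(t)}\big(V_{h+1}^{t_i}-V_{h+1}^t-2\beta\big)_+,
\qquad
\psi(n,G)=\min\Big\{\frac\kappa{\sqrt n},\ \frac Gn+\frac\lambda{n^p}\Big\},
\]
with $\psi(0,G)=\infty$. The quantity $G_{h,a}(t)$ measures how outdated the samples of $(h,a)$ are. The function $\psi$ is nonincreasing in $n$ and nondecreasing in $G$.

For a state that receives at least $N$ episodes, we consider the first $N$ and choose
\[
w=\kappa\sqrt{A/N},\qquad t(d)=\lceil A\kappa^2/d^2\rceil\quad\text{for }w\le d\le1 .
\]
Thus $t(d)\le t(w)=N$. Finally, set $C_0=30$.

\subsection{Key properties of the estimates}\label{sec:key}

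\paragraph{Outdated samples keep the estimates high.}
\begin{lemma}\label{lem:low}
On $\mathcal M_w$, under any $\beta$-accurate rule and for all $(t,h,a)$,
\[
Q_h^t(a)\ge\min\Big\{H,\ r(a)+V_{h+1}^t+\psi\big(n_{h,a}(t),G_{h,a}(t)\big)\Big\}.
\]
In particular, $V_h^t\ge V_h^\star$.
\end{lemma}

\paragraph{The Hoeffding estimate brings them down.}
The following is the noiseless case of the argument of \citet{jin18}.
\begin{lemma}\label{lem:up}
Suppose a greedy algorithm keeps $V\ge V^\star$ and $Q\le\min\{H,\QU\}$ at an absorbing state, which is always entered at the same step. For every $h$ from that step on,
\[
\sum_{u=1}^t(V_h^u-V_h^\star)\le2H\big(AH+4\kappa\sqrt{At}\big).
\]
Consequently, on $\mathcal M_w$ we have $V_h^{t(d)}\le C_0Hd$ for all $h$ and all $w\le d\le1$.
\end{lemma}

\paragraph{Together they create more outdated samples.}
By Lemma~\ref{lem:up} the estimates must fall, and by Lemma~\ref{lem:low} they can fall only if every action is tried many times. We keep track of these trials as follows.

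\begin{definition}
The run has a \emph{load} $(\rho,E,n)$ if there are at least $\rho H$ steps $h$ at which every action is taken in at least $n$ episodes $u\le N$ with $V_{h+1}^u\ge E$. The \emph{mass} of the load is $M=En/2$.
\end{definition}

\begin{lemma}\label{lem:amp}
Suppose the run has a load $(\rho,E,n)$ of mass $M$, with $\rho H\ge8$. Let $d$ satisfy
\begin{equation}\label{eq:cond}
w\le d\le\frac1{4C_0}\qquad\text{and}\qquad C_0Hd+2\beta\le\frac E2 ,
\end{equation}
and put $D=4C_0d/\rho$. Then the run also has the load $(\rho/8,E',n')$, where
\[
E'=\frac{\rho H}2\,\psi\Big(\frac{\kappa^2}{d^2},M\Big),\qquad
n'=\min\Big\{\frac{\kappa^2}{D^2},\ \max\Big\{\frac MD,\Big(\frac\lambda D\Big)^{1/p}\Big\}\Big\}.
\]
In particular, if $M\ge\kappa^2/d$, then
\begin{equation}\label{eq:sat}
E'=\frac{\rho Hd}2\qquad\text{and the new mass is}\qquad M'=\frac{\rho^3}{64C_0^2}\cdot\frac{H\kappa^2}d .
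\end{equation}
\end{lemma}

Thus a mass of $\kappa^2/d$ produces a mass larger by a factor of order $H$.

\paragraph{A speed limit for every algorithm of order $m$.}
\begin{lemma}\label{lem:speed}
Consider an algorithm of order $m$ on a deterministic MDP.
\begin{itemize}
\item[(i)] Each estimate is at least the reward plus the current value estimate of the next state. Hence $Q\ge Q^\star$.
\item[(ii)] Let $H\ge12$ and let $\Gamma$ be as in Theorem~\ref{thm:order}. Suppose an absorbing state has zero rewards and is always entered at the same step $h\in\{1,2\}$. Then $V_h^t\ge H/4$ for all $t\le\tau$, where $\tau=\max\{1,\lfloor\Gamma AH/32\rfloor\}$.
\end{itemize}
\end{lemma}

\subsection{Main steps of the proof of Theorem~\ref{thm:main}}\label{sec:steps}

We fix constants $C_1$, $C_2$ and $C$ in this order, each large in terms of the preceding ones. Put
\[
N_1=\lceil C_2A\kappa^2\rceil,\qquad S'=\min\{S,\lfloor K/N_1\rfloor\},\qquad N=\lfloor K/S'\rfloor .
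\]
The initial states cycle through $S'$ states of $\mathcal M_w$. The assumptions on $T$ give $S'\ge1$ and $N\ge N_1$, so $w\le C_2^{-1/2}$. In case (b) they also give $S'=S$ and $w\le H^{-1/2}$. Fix one of the $S'$ states.

\paragraph{Step 1: a first load of mass $H\kappa^2$.}
We show that the run has a load $(\rho_1,E_1,n_1)$ with
\begin{equation}\label{eq:first}
\rho_1\ge\frac1{64},\qquad M_1\gtrsim H\kappa^2,\qquad
E_1\gtrsim\begin{cases}H&\text{in case (a)},\\ H^{2/3}&\text{in case (b)}.\end{cases}
\end{equation}
The implied constants do not depend on $C_1$, $C_2$ or $C$.

\emph{Case (a).} Let $n_0=\lfloor\lambda/4\rfloor$, and note that $An_0\le N$. For $t\le An_0$, each step has an action with $n_{h,a}(t)\le n_0$. Since $\psi(n_0,0)\ge4$, Lemma~\ref{lem:low} gives $V_h^t\ge\min\{H,V_{h+1}^t+4\}$. Hence $V_{h+1}^t=H$ for all $h\le3H/4$. At these steps Lemma~\ref{lem:low} shows that every $Q_h^t(a)$ equals $H$. Balanced ties therefore take each action $n_0$ times in the first $An_0$ episodes.

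This is a load $(1/2,H,n_0)$ of mass $\asymp\kappa^2$. Apply Lemma~\ref{lem:amp} with $d=1/(4C_0)$, for which \eqref{eq:cond} holds because $\beta\le H/8$. It gives $E'\asymp H$ and $n'\asymp\kappa^2$, which proves \eqref{eq:first}.

\emph{Case (b).} Start from the trivial load $(1,H,0)$ and apply Lemma~\ref{lem:amp} with $d=1/(4C_0)$ and $p=3/4$. This gives
\[
E'\asymp H\min\{1,\lambda\kappa^{-3/2}\}\gtrsim H^{3/4},\qquad
n'\asymp\min\{\kappa^2,\lambda^{4/3}\}\gtrsim H^{-1/3}\kappa^2 .
\]
The new mass is thus $\gtrsim H^{5/12}\kappa^2$. Apply the lemma again with $d=H^{-1/3}$. For large $H$, condition \eqref{eq:cond} holds because $C_0Hd+2\beta\lesssim H^{2/3}$, and the mass exceeds $\kappa^2/d=H^{1/3}\kappa^2$. By \eqref{eq:sat}, $E_1\asymp H^{2/3}$ and $M_1\asymp H^{4/3}\kappa^2$, which proves \eqref{eq:first}.

\paragraph{Step 2: amplification down to the accuracy of the reference.}
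Let $x=\max\{w,\beta/H\}$ and $d=C_1x$. Since $x\ge1/H$, we can choose $C_1\ge256(C_0+2)$ so that $M_1\ge\kappa^2/d$.

In case (a), $x\le\max\{C_2^{-1/2},1/C\}$. In case (b), $x\le H^{-1/2}$. In both cases \eqref{eq:first} shows that $x$ and $Hx/E_1$ are as small as we wish once $C_2$ and $C$ are large. So \eqref{eq:cond} holds, and \eqref{eq:sat} gives a load with
\begin{equation}\label{eq:second}
\rho_2\ge\frac1{512},\qquad E_2\ge\frac{C_1Hx}{128},\qquad M_2\gtrsim\frac{H\kappa^2}x .
\end{equation}

\paragraph{Step 3: from load to regret.}
By the choice of $C_1$, we have $C_0Hw+2\beta\le(C_0+2)Hx\le E_2/2$. So Lemma~\ref{lem:amp} applies once more, with $d=w$. It shows that at a constant fraction of the steps, every action is taken at least
$n'\gtrsim\min\{\kappa^2/w^2,\,M_2/w\}$
times. Each use of one of the $A-1$ unrewarded actions costs $w$. By \eqref{eq:second}, the regret at this state is at least a constant times
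\begin{equation}\label{eq:perstate}
AH\min\Big\{\frac{\kappa^2}w,\ \frac{H\kappa^2}x\Big\}
=\min\Big\{H\kappa\sqrt{AN},\ \frac{AH^3\kappa^2}\beta\Big\}.
\end{equation}

\paragraph{Step 4: summing over the states.}
We have $S'N\ge K/2$. If $S'=S$, summing \eqref{eq:perstate} gives regret $\gtrsim\min\{\sqrt{H^4SAT\iota},H^6SA\iota/\beta\}$. If $S'<S$, then $N\le2N_1\asymp A\kappa^2$, so \eqref{eq:perstate} is $\gtrsim HN$ and the regret is $\gtrsim T$. This proves \eqref{eq:main}. Appendix~\ref{app:low} covers \ESL.

For Corollary~\ref{cor}, the lower bound combines \eqref{eq:main} at $\beta=1$ with the minimax bound. The upper bound is the minimum of $T$, \eqref{eq:source} and $\widetilde O(\sqrt{H^4SAT})$. The last of these is \citet[Theorem 1]{jin18}, whose proof needs only greedy actions and $Q^\star\le Q\le\QU$. Optimism is supplied by \citet[Lemma 2]{li21}.\qed

\subsection{Main steps of the proof of Theorem~\ref{thm:order}}

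\paragraph{Step 1: the optimistic gap.}
Let all states be absorbing with zero rewards, and let the initial states cycle through them. Every policy has value $0$. By Lemma~\ref{lem:speed}, $V_1^k(s_1^k)$ is always nonnegative and is at least $H/4$ for $k\le S\tau$. Since $\tau\ge\Gamma AH/64$, this proves (i).

\paragraph{Step 2: an instance in which the gap misleads.}
Let $L=\lfloor(S-1)/2\rfloor$, and use states $s_1,\dots,s_L$, $z_1,\dots,z_L$ and $y$. Each $z_i$ is absorbing with reward $0$, and $y$ is absorbing with reward $1/8$. At $s_i$ the reward is $0$. Action $1$ leads to $y$, and every other action leads to $z_i$. The initial states cycle through $s_1,\dots,s_L$. An episode that does not start with action $1$ has regret $(H-1)/8$.

Let $K_0=\min\{K,L\tau\}$. Throughout the first $K_0$ episodes, Lemma~\ref{lem:speed} gives $Q_1(s_i,a)\ge V_2(z_i)\ge H/4$ for the current initial state $s_i$ and all $a\ne1$. Whenever action $1$ is chosen in these episodes, we therefore have $Q_1(s_i,1)-Q_1^\star(s_i,1)\ge H/8$.

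\paragraph{Step 3: the good action is rarely chosen.}
Suppose action $1$ is chosen at the first step in $J$ of these episodes. We sum its overestimate using \eqref{eq:ucb} and Lemma~\ref{lem:eta}, and then apply Lemma~\ref{lem:up} at $y$:
\[
\frac{JH}8\le LH+4\kappa\sqrt{LJ}+2\sum_{u=1}^J\big(V_2^u(y)-V_2^\star(y)\big)
\le LH+4\kappa\sqrt{LJ}+4H\big(AH+4\kappa\sqrt{AJ}\big).
\]
Solving gives $J\lesssim L+L\kappa^2/H^2+AH+A\kappa^2\lesssim\iota(SH+AH^3)$. The regret is at least $(K_0-J)(H-1)/8$, which proves (ii).\qed

\section{Discussion}

The burn-in cost $SAH^{10}$ is a property of the updates of \ESA{}. Neither a new analysis nor a new reference rule of constant accuracy can reduce it. Other weights and bonuses may do better, but a bounded number of references always leaves a polynomial gap to model-based learning. Several questions remain.
\begin{itemize}
\item Our bounds concern classes of algorithms and are not space lower bounds. Estimators that accumulate many increments in one register, such as the momentum correction of \citet{menard21}, are not covered by a bounded $m$.
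\item Proposition~\ref{prop} matches Theorem~\ref{thm:order} only on deterministic MDPs. We have not shown that order $m$ suffices for regret $\widetilde O(\sqrt{H^2SAT}+SAH^{2+1/(m+1)})$ in general.
\item Below $T\asymp SAH^5\iota$, and for \ESL, our proof needs balanced ties. We do not know whether this assumption can be removed.
\end{itemize}

\appendix

\section{Proofs of the key lemmas in Section~\ref{sec:key}}

\subsection{Proof of Lemma~\ref{lem:low}}

Write $n=n_{h,a}(t)$, $G=G_{h,a}(t)$ and $v=V_{h+1}^t$. If $n=0$, then $Q_h^t(a)=H$. Otherwise it suffices to bound the two estimates computed after each visit $n'\le n$. Monotonicity gives $v_1\ge\dots\ge v_n\ge v$. By Lemma~\ref{lem:eta}, the estimate \eqref{eq:ucb} is at least $r(a)+v+\kappa/\sqrt{n'}\ge r(a)+v+\kappa/\sqrt n$.

For \eqref{eq:ref}, let $g_j=(v_j-v-2\beta)_+$ and take $j\le i\le n'$. Monotonicity of the reference gives $v_i-R_i+R_j\ge v_i\ge v$. Its accuracy gives $v_i-R_i+R_j\ge v_j-2\beta$. Together these say that $v_i-R_i+R_j\ge v+g_j$. Since $g_j$ is nonincreasing in $j$,
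\begin{equation}\label{eq:bracket}
v_i-R_i+\frac1i\sum_{j=1}^iR_j\ \ge\ v+\frac1i\sum_{j=1}^ig_j\ \ge\ v+\frac Gn .
\end{equation}
Averaging over $i$ and using \eqref{eq:bonus}, the estimate \eqref{eq:ref} is at least $r(a)+v+G/n+\lambda/n^p$. This proves the inequality. Taking $a=1$ and inducting backward on $h$ gives $V_h^t\ge V_h^\star$.\qed

\subsection{Proof of Lemma~\ref{lem:up}}

Let $e_h(u)=V_h^u-V_h^\star\ge0$. Suppose the action $a$ chosen at step $h$ of episode $u$ has been taken there $n$ times before. If $n=0$, then $e_h(u)\le H$. Otherwise
\[
e_h(u)\le Q_h^u(a)-Q_h^\star(a)\le\sum_{i=1}^n\eta_i^ne_{h+1}(t_i)+\frac{2\kappa}{\sqrt n}.
\]
Sum over $u\le t$. Each pair $(a,n)$ occurs at most once, so Lemma~\ref{lem:eta} and Cauchy--Schwarz give
\begin{equation}\label{eq:rec}
\sum_{u\le t}e_h(u)\le AH+\Big(1+\frac1H\Big)\sum_{u\le t}e_{h+1}(u)+4\kappa\sqrt{At}.
\end{equation}
The first claim follows from $e_{H+1}=0$ and $\sum_{j=0}^{H-1}(1+1/H)^j\le2H$.

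Since $e_h$ is nonincreasing, dividing by $t=t(d)$ gives $e_h(t)\le2H(Hd^2/\kappa^2+4d)\le10Hd$. Adding $V_h^\star\le Hw\le Hd$ proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:amp}}

Let $\mathcal H$ be the set of steps in the given load. Put $t=t(d)$ and $\Delta_h=V_h^t-V_{h+1}^t$.

\paragraph{Step 1: an inequality for every action.}
By Lemma~\ref{lem:up}, $Q_h^t(a)\le V_h^t\le C_0Hd<H$. The minimum in Lemma~\ref{lem:low} is therefore attained by its second term, and
\[
\Delta_h\ge\psi\big(n_{h,a}(t),G_{h,a}(t)\big)\ge0\qquad\text{for all }h\text{ and }a.
\]
Now let $h\in\mathcal H$. Every episode $u$ with $V_{h+1}^u\ge E$ precedes $t$, because $V_{h+1}^t<E$. By \eqref{eq:cond}, each such episode in which $a$ is taken contributes at least $E/2$ to $G_{h,a}(t)$. Hence
\begin{equation}\label{eq:inc}
\Delta_h\ge\psi\big(n_{h,a}(t),M\big)\qquad\text{for all }h\in\mathcal H\text{ and all }a.
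\end{equation}

\paragraph{Step 2: at most steps, every action has been tried often.}
We have $\sum_h\Delta_h=V_1^t\le C_0Hd$, so at most $\rho H/4$ steps have $\Delta_h>D$. At any other $h\in\mathcal H$, \eqref{eq:inc} gives $\psi(n_{h,a}(t),M)\le D$ for all $a$. Thus either $n_{h,a}(t)\ge\kappa^2/D^2$, or $n_{h,a}(t)$ is at least both $M/D$ and $(\lambda/D)^{1/p}$. In either case $n_{h,a}(t)\ge n'$.

\paragraph{Step 3: the estimates were still high during these trials.}
At each step some action has $n_{h,a}(t)\le(t-1)/A\le\kappa^2/d^2$. So \eqref{eq:inc} gives $\Delta_h\ge\psi(\kappa^2/d^2,M)$ for all $h\in\mathcal H$. Remove the $\lceil\rho H/2\rceil$ largest elements of $\mathcal H$. For each remaining $h$ and all $u\le t$,
\[
V_{h+1}^u\ge V_{h+1}^t=\sum_{j>h}\Delta_j\ge E'.
\]
After also removing the steps with $\Delta_h>D$, at least $\rho H/4-1\ge\rho H/8$ steps remain. They form the new load.

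If $M\ge\kappa^2/d$, then $\psi(\kappa^2/d^2,M)=d$. Also $n'=\kappa^2/D^2$, since $D\ge d$. This gives \eqref{eq:sat}.\qed

\subsection{Proof of Lemma~\ref{lem:speed}}

\paragraph{Step 1: a telescoping inequality.}
On a deterministic MDP, all visits to a triple have the same next state. Regard each $R_l$ as the nonincreasing vector of its values at these visits. For a given estimate, put
\[
X_l=x_0+\dots+x_{l-1}\quad(\text{so }X_0=0),\qquad \mu=\overline V-X_{m+1}.
\]
The estimate equals $r+\mu+b$. The ordering of the weights gives $\langle\alpha^{j+1},R_{j+1}\rangle\ge\langle\alpha^j,R_{j+1}\rangle$ for $j<m$. Hence
\[
\sum_{j=l}^mx_j=\sum_{j=l}^m\langle\alpha^j,R_{j+1}-R_j\rangle\le\overline V-\langle\alpha^l,R_l\rangle .
\]
Since $R_l\ge R_0$, we obtain
\begin{equation}\label{eq:tele}
\mu\ge\langle\alpha^l,R_0\rangle-X_l\qquad\text{for }0\le l\le m.
\end{equation}
Taking $l=0$ and using the monotonicity of $V$ proves the first statement of (i). Backward induction gives $Q\ge Q^\star$.

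\paragraph{Step 2: a moving lower envelope.}
Let $B=(H/2)^{1/(m+1)}$, $y_l=B^l$ and $\theta=(m+1)/A$. Put
\[
\nu=\frac{4\theta}{B-1}=\frac4{\Gamma A},\qquad h_0=\lfloor H/2\rfloor+1 .
\]
We claim that at the absorbing state, for every step $h\le h_0$ at which it is visited,
\begin{equation}\label{eq:env}
V_h^t\ge h_0-h-\nu t\qquad\text{for all }t.
\end{equation}
This proves (ii). Indeed, for $h\le2$ and $t\le\Gamma AH/32=H/(8\nu)$, the right side is at least $3H/8-3/2\ge H/4$. For $t=1$ the initialization suffices.

For $h=h_0$, \eqref{eq:env} follows from $V\ge0$. Suppose it holds at step $h+1$, where $h<h_0$. Fix $t$ and put $F=h_0-h-1-\nu t$. Then
\begin{equation}\label{eq:past}
V_{h+1}^u\ge F+\nu(t-u)\quad\text{for all }u\le t,\qquad\text{and}\qquad F\le H/2-h .
\end{equation}
We must find an action with $Q_h^t(a)\ge F+1$.

\paragraph{Step 3: an action with few recent samples.}
Let $u_l=2y_l/\nu$. Let $n_a^l$ count the episodes in $[t-u_l,t)$ in which $a$ was taken at step $h$. Since $\sum_an_a^l\le u_l$, some action $a$ has $\sum_{l=0}^mn_a^l/u_l\le\theta$. In particular, $n_a^l\le\theta u_l$ for every $l$.

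The initial value of $Q_h(a)$ is at least $F+1$. Suppose, for a contradiction, that an estimate for $(h,a)$ computed before episode $t$ has $\mu+b<F+1$. By \eqref{eq:tele} and \eqref{eq:past},
\[
\mu\ge F+\nu\sum_i\alpha_i^l(t-t_i)-X_l\qquad\text{for all }l.
\]
Taking $l=0$ shows that $b<1$. For general $l$ we get
\begin{equation}\label{eq:age}
\nu\sum_i\alpha_i^l(t-t_i)<1+X_l .
\end{equation}

\paragraph{Step 4: each level gains at most a factor of $B$.}
We show by induction that $1+X_l\le y_l$, which is clear for $l=0$. Suppose it holds for $l$. By \eqref{eq:age} and Markov's inequality, $\alpha^l$ puts at least half its mass on visits in $[t-u_l,t)$. There are at most $\theta u_l$ of these, so $\|\alpha^l\|_\infty\ge1/(2\theta u_l)$. The condition on the bonus now gives
\[
x_l\le\frac b{\|\alpha^l\|_\infty}\le2\theta u_l=(B-1)y_l .
\]
Hence $1+X_{l+1}\le By_l=y_{l+1}$.

It follows that $X_{m+1}\le H/2-1$, and so $\mu\ge(H-h)-(H/2-1)\ge F+1$. This contradiction proves \eqref{eq:env}.

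For the last assertion of Theorem~\ref{thm:order}, where $m=1$, take $B=H/(2+2\beta)$ and $(y_0,y_1,y_2)=(1,1+\beta,H/2)$. The bound $1+X_1\le y_1$ now holds by hypothesis. Since $y_2=By_1$, the rest of the argument is unchanged.\qed

\section{Extension to \ESL}\label{app:low}

The algorithm of \citet[Section 3.1]{zhang25} proceeds in rounds, during which its estimates and policy are fixed. A triple with $n'$ visits before a round is visited at most $\max\{1,\lfloor n'/(H(H+1))\rfloor\}$ times in it. Ties are broken at the start of each round. The reference rule is the early-settled rule with threshold $\beta$, and we take $\iota$ to be the algorithm's own logarithmic factor, which is at least as large.

On a deterministic MDP, its estimates at the end of a round are \eqref{eq:ucb} and \eqref{eq:ref} with two changes. The inner average in the $i$-th term of \eqref{eq:ref} runs up to the last visit $i^+$ in the round of visit $i$. The bonus satisfies \eqref{eq:bonus} with $p=1$. Let $n_{h,a}(t)$ count only visits in completed rounds. We check each part of the proof.
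\begin{itemize}
\item \emph{Lemma~\ref{lem:low}.} We have $v_i=v_{i^+}$ and $R_i=R_{i^+}$, so the $i$-th term is the left side of \eqref{eq:bracket} at $i^+$. The proof is unchanged.
\item \emph{Lemma~\ref{lem:up}.} For $n\ge1$, visit $n+1$ uses the estimate from $n'$ visits, where $0\le n-n'\le n'/(H(H+1))$. Thus $n'\ge n/2$, and for $i\le n'$,
\[
\eta_i^{n'}=\eta_i^n\prod_{j=n'+1}^n\Big(1+\frac{H+1}{j-1}\Big)\le e^{1/H}\eta_i^n .
\]
So \eqref{eq:rec} holds with $e^{2/H}$ and $6\kappa$ in place of $1+1/H$ and $4\kappa$. Since $\sum_{j=0}^{H-1}e^{2j/H}\le4H$, we get $V_h^{t(d)}\le29Hd\le C_0Hd$.
\item \emph{Lemma~\ref{lem:amp}.} An episode $u$ with $V_{h+1}^u>V_{h+1}^t$ lies in a completed round. The proof is unchanged.
\item \emph{Step 1, case (a).} During the first $An_0$ episodes, balanced ties keep the counts at each step $h\le3H/4$ within $\max\{1,n_0/H^2\}$ of one another. This gives the load $(1/2,H,n_0/2)$.
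\end{itemize}
The remainder of Section~\ref{sec:steps} applies with different constants.\qed

\section{Proof of Proposition~\ref{prop}}

The construction is a base-$B$ analogue of the dyadic decomposition of \citet{chen26}, applied to values instead of iterations. Let $B=\lceil(H/\varepsilon)^{1/(m+1)}\rceil$. Let $\phi_l(v)$ round $v\in[0,H]$ up to the grid $H-\varepsilon B^l\mathbb Z$. Initialize $Q=H$, and take $\overline V=H$ and $R_l=\phi_l(V_{h+1})$ for $1\le l\le m$.

After the $n$-th visit to a triple, let $\alpha^l$ be uniform on the longest final run of visits over which $\phi_l(v_i)$ is constant. The grids are nested, so these runs are nested and the weights are ordered as required. Use the smallest bonus $b_n$ allowed by Definition~\ref{def:order}.

On a deterministic MDP the sequence $v_i$ is nonincreasing. The sum of the $x_l$ telescopes, and the estimate equals
\[
r+\langle\alpha^0,v\rangle+b_n\le r+v_n+\varepsilon+b_n .
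\]
Level $l$ has at most $1+H/(\varepsilon B^l)$ runs, and $x_l\le\min\{H,\varepsilon B^{l+1}\}$. At the $j$-th visit of a run it contributes $x_l/j$ to the bonus. Therefore
\[
\sum_nb_n\le(m+1)(B+1)H(1+\log K).
\]
By Lemma~\ref{lem:speed}(i), the regret is at most
\[
\sum_k\big(V_1^k-V_1^{\pi^k}\big)(s_1^k)=\sum_{k,h}\Big(Q_h^k(s_h^k,a_h^k)-r_h(s_h^k,a_h^k)-V_{h+1}^k(s_{h+1}^k)\Big).
\]
The first visit to a triple contributes at most $H-v_1$, and visit $n+1$ contributes at most $v_n-v_{n+1}+\varepsilon+b_n$. Summing over visits and over the $SAH$ triples proves the claim.\qed

\begin{thebibliography}{}

\bibitem[Chen et~al., 2026a]{survey26}
Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026a). Statistical foundations of reinforcement learning: A non-asymptotic perspective. \emph{arXiv:2610.41903}.

\bibitem[Chen et~al., 2026b]{chen26}
Chen, Z., Lu, C., and Zhang, Z. (2026b). Optimal model-free sample complexity for time-homogeneous MDPs. \emph{arXiv:2612.20059}.

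\bibitem[Dann et~al., 2021]{dann21}
Dann, C., Marinov, T.~V., Mohri, M., and Zimmert, J. (2021). Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Domingues et~al., 2021]{domingues21}
Domingues, O.~D., M\'enard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{Algorithmic Learning Theory}.

\bibitem[Even-Dar and Mansour, 2003]{evendar03}
Even-Dar, E. and Mansour, Y. (2003). Learning rates for Q-learning. \emph{Journal of Machine Learning Research}, 5:1--25.

\bibitem[Jin et~al., 2018]{jin18}
Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M.~I. (2018). Is Q-learning provably efficient? In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Jin et~al., 2024]{jin24}
Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. In \emph{Advances in Neural Information Processing Systems}.

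\bibitem[Li et~al., 2024]{li24}
Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1).

\bibitem[Li et~al., 2021]{li21}
Li, G., Shi, L., Chen, Y., and Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. \emph{arXiv:2110.04645}, revised August 2022.

\bibitem[M\'enard et~al., 2021]{menard21}
M\'enard, P., Domingues, O.~D., Shang, X., and Valko, M. (2021). UCB momentum Q-learning: Correcting the bias without forgetting. In \emph{International Conference on Machine Learning}.

\bibitem[Simchowitz and Jamieson, 2019]{simchowitz19}
Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Szepesv\'ari, 1997]{szepesvari97}
Szepesv\'ari, C. (1997). The asymptotic convergence-rate of Q-learning. In \emph{Advances in Neural Information Processing Systems}.

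\bibitem[Zhang et~al., 2025]{zhang25}
Zhang, H., Zheng, Z., and Xue, L. (2025). Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. In \emph{Advances in Neural Information Processing Systems}. arXiv:2506.04626.

\bibitem[Zhang et~al., 2024]{zhang24}
Zhang, Z., Chen, Y., Lee, J.~D., and Du, S.~S. (2024). Settling the sample complexity of online reinforcement learning. In \emph{Conference on Learning Theory}.

\bibitem[Zhang et~al., 2020]{zhang20}
Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\end{document}
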